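\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb E}
\newcommand{\Rex}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Cs}{\mathsf C_\Sigma}
\newcommand{\Vs}{\mathsf V_\Sigma}

\title{Cubing the Projector Error: A Short Proof of the\\
Risk Theorem for Diagonal Attenuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal attenuation shrinks the diagonal of a sample covariance matrix before
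principal component analysis (PCA) is applied. Sun (2026) proved that, under
balanced marginal variances, its expected excess risk follows an explicit
quadratic curve, up to an error that is uniform in the attenuation strength.
We give a short, self-contained proof. Multiplying out the cube of a
difference of two projectors writes the excess risk exactly as a gap-weighted
sum of squares plus a cubic term. The formula holds for every sample, so the
proof needs no local parametrization of subspaces, no eigenvalue perturbation
bound, and no concentration inequality. It gives the theorem with an explicit
constant at every sample size. A separate short argument recovers Sun's
theorems for general covariances and improves the remainder in the expected
risk from $O(n^{-3/2})$ to $O(n^{-2})$.
\end{abstract}

\tableofcontents

\section{Introduction}

A principal subspace fitted to $n$ observations reconstructs new data less
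well than the population subspace does. In fixed dimension the expected loss
is of order $1/n$. \citet{sun2026} showed that its leading constant can be
lowered by replacing the sample covariance $S_n$ with
$S_n-\alpha\diag(S_n)$. The main theorem of that paper identifies the constant
when all coordinates have the same variance, and bounds the remainder
uniformly over $0\le\alpha\le1$. The constant is a sum of variances, and nearly
all the work goes into the remainder. That work consists of a local
perturbation expansion of the fitted subspace, followed by a concentration
argument for the samples on which the expansion is unavailable. Can an exact
formula replace both steps?

An elementary identity supplies such a formula. If $P^2=P$ and $Q^2=Q$, then
multiplying $(P-Q)^2=P+Q-PQ-QP$ by $P-Q$ gives
\begin{equation}\label{eq:cube}
 P-Q=(PQP-QPQ)+(P-Q)^3 .
\end{equation}
Let $P$ be the population projector and $Q$ the fitted one, and take the trace
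against the covariance $\Sigma$. The left side becomes the excess risk. The
first term on the right becomes the gap-weighted sum of squares from which the
risk curve arises. The last term is visibly of third order.

This note has three parts. First, we turn \eqref{eq:cube} into an exact risk
formula, valid for perturbations of any size. Second, we deduce Sun's
balanced-marginal theorem in full, with an explicit constant and for all
$n\ge1$. Third, we recover the companion theorems for preserved and moving
targets and sharpen their remainders. No result of \citet{sun2026} or of
perturbation theory is assumed. The tools are the spectral theorem and the
Cauchy--Schwarz and H\"older inequalities.

\subsection{Related work}

\paragraph{The original proof.}
The estimator, the risk curves, and the theorems reproved here are due to
\citet{sun2026}. Table~\ref{tab:steps} compares the two proofs of the
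remainder bound. We keep Sun's argument that balance forces a positive overlap
between retained and omitted directions. Sun also uses commutation to find the
first-order rotation, but passes from rotation to risk through a Riccati
equation.

\begin{table}[ht]
\centering\small
\caption{The steps that control the remainder in the balanced theorem.}
\label{tab:steps}
\begin{tabular}{@{}p{0.56\linewidth}p{0.38\linewidth}@{}}
\toprule
\citet{sun2026} & This note\\
\midrule
Separate the perturbed spectrum by Weyl's inequality & Not needed\\
Write the fitted subspace as the graph of a small map $Y$
 & Bound $\norm{P-Q}$ directly\\
Derive and iterate a Riccati equation for $Y$
 & Read one entry of a commutator\\
Expand the projector blocks containing $(I+Y^\top Y)^{-1}$
 & Take a trace in \eqref{eq:cube}\\
Apply Gaussian covariance concentration & Expand one fourth moment\\
Control the event on which the expansion fails & Not needed\\
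\bottomrule
\end{tabular}
\end{table}

\paragraph{Expansions of projectors and PCA risk.}
The closest analysis of ordinary PCA is that of \citet{reiss2020}. Their
Lemma~2.6 represents the excess risk exactly through overlaps of population
and sample eigenspaces, which they then expand to obtain upper bounds and a
limit law. Our Lemma~\ref{lem:distance} is a known form of the Davis--Kahan
bound. We include its short variational proof, following \citet{vu2013} and
\citet[proof of Proposition~2.2]{reiss2020}. Other routes to such expansions
use contour integrals \citep{koltchinskii2016}, eigenvalue separation and
iterated resolvent identities \citep{wahl2019}, Taylor expansion on the
Grassmannian \citep{elhanchi2025}, or Schur complements \citep{dinh2026}.
Projector remainder bounds valid for all perturbations already appear in
\citet{koltchinskii2016} and \citet{wahl2019}, where they are extended from
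the small-perturbation case. Several of these works treat growing dimension,
which we do not.

\paragraph{Algebra of two projectors.}
Identity \eqref{eq:cube} is classical in the index theory of pairs of
projections, where its trace shows that $\tr(P-Q)^3=\tr(P-Q)$; see
\citet{avron1994}. Our contribution is to weight that trace by $\Sigma$ and
use the result in place of a perturbation expansion. We have not seen this
done for PCA risk. For general covariances we use the recursion of
density-matrix perturbation theory \citep{mcweeny1962}, in which commutation
determines the off-diagonal blocks of a projector and idempotence determines
the diagonal ones.

\subsection{Notation}

Throughout, $\norm{\cdot}$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$
is its inner product, and $[A,B]=AB-BA$. Projectors are orthogonal, and
$Q^\perp=I-Q$. For a projector $Q$ and any square matrices $A,F$,
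\begin{equation}\label{eq:comm}
 \norm{[A,F]}\le2\norm A\norm F,
 \qquad
 \norm{[Q,F]}=\norm{QFQ^\perp-Q^\perp FQ}\le\norm F .
\end{equation}
Fix $1\le d<p$. A \emph{leading projector} of a symmetric $p\times p$ matrix
$A$ projects onto the span of orthonormal eigenvectors for its $d$ largest
eigenvalues; in particular, it commutes with $A$. Ties may be broken by any
measurable rule. The \emph{cutoff gap} of $A$ is
$\lambda_d(A)-\lambda_{d+1}(A)$, with eigenvalues in decreasing order. The map
$\diag$ sets the off-diagonal entries to zero, always in the observed
coordinates.

\section{Attenuated PCA and its risk}

\subsection{Target and estimator}

Let $\bx,\bx_1,\ldots,\bx_n$ be independent, identically distributed, centered
vectors in $\mathbb R^p$ with covariance $\Sigma$. Choose orthonormal
eigenvectors $\Sigma u_r=\lambda_ru_r$ with
$\lambda_1\ge\cdots\ge\lambda_p$, and put $P_*=\sum_{j\le d}u_ju_j^\top$.
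A rank-$d$ projector $Q$ has excess reconstruction risk
\[
 \Rex(Q)=\tr\{\Sigma(P_*-Q)\}.
\]
With $S_n=n^{-1}\sum_i\bx_i\bx_i^\top$ and $0\le\alpha\le1$, the estimator
$\widehat P_\alpha$ is a leading projector of
\[
 S_n-\alpha\diag(S_n)=T_\alpha+F_{n,\alpha},
 \qquad T_\alpha=\Sigma-\alpha\diag(\Sigma).
\]
The fluctuation is an average of independent centered matrices:
\[
 F_{n,\alpha}=\frac1n\sum_{i=1}^n\Xi_\alpha(\bx_i),
 \qquad
 \Xi_\alpha(\bx)=\bx\bx^\top-\Sigma-\alpha\diag(\bx\bx^\top-\Sigma).
\]

\subsection{Sampling and gap conditions}

We measure the noise by $\kappa=(\E\norm{\bx\bx^\top-\Sigma}^4)^{1/4}$, which
is finite whenever $\E\norm\bx^8<\infty$. The assumptions of the main theorem
are those of \citet{sun2026}.

\begin{assumption}[Gaussian data]\label{ass:gauss}
$\bx\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$.
\end{assumption}

\begin{assumption}[Cutoff gap]\label{ass:gap}
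$\delta:=\lambda_d-\lambda_{d+1}>0$.
\end{assumption}

\section{Why no local expansion is needed}

\subsection{Balanced marginals: an exact formula for the risk}

\begin{assumption}[Balance]\label{ass:balance}
$\diag(\Sigma)=\tau I$ for some $\tau>0$.
\end{assumption}

Under balance, $T_\alpha$ differs from $\Sigma$ by a multiple of the identity,
so $\widehat P_\alpha$ is a leading projector of $\Sigma+F_{n,\alpha}$. The
following deterministic lemma gives the risk of any such projector. Matrix
entries refer to the population eigenbasis: $M_{rs}=u_r^\top Mu_s$.

\begin{lemma}[Exact risk formula]\label{lem:exact}
Under Assumption~\ref{ass:gap}, let $F$ be any symmetric matrix and $Q$ any
leading projector of $\Sigma+F$. Then
\begin{equation}\label{eq:exact}
 \Rex(Q)=\sum_{j\le d<k}\frac{([Q,F]_{jk})^2}{\lambda_j-\lambda_k}
 +\tr\{\Sigma(P_*-Q)^3\},
\end{equation}
and consequently
\begin{equation}\label{eq:global}
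 \biggl|\Rex(Q)-\sum_{j\le d<k}\frac{F_{jk}^2}{\lambda_j-\lambda_k}\biggr|
 \le\frac{16\norm\Sigma}{\delta^3}\norm F^3 .
\end{equation}
\end{lemma}

The lemma places no restriction on $\norm F$, so we may take expectations in
\eqref{eq:global} as it stands. To state the outcome, define for $j\le d<k$
\[
 a_{jk}=u_j^\top(\bx\bx^\top-\Sigma)u_k,
 \qquad
 b_{jk}=u_j^\top\diag(\bx\bx^\top-\Sigma)u_k,
\]
and set
\[
 \mathcal K(\alpha)=\sum_{j\le d<k}
 \frac{\var(a_{jk}-\alpha b_{jk})}{\lambda_j-\lambda_k},
 \quad
 \Cs=\sum_{j\le d<k}\frac{\Cov(a_{jk},b_{jk})}{\lambda_j-\lambda_k},
 \quad
 \Vs=\sum_{j\le d<k}\frac{\var(b_{jk})}{\lambda_j-\lambda_k}.
\]

\begin{theorem}[Sun's balanced risk theorem, with an explicit constant]
\label{thm:main}
Under Assumptions~\ref{ass:gauss}--\ref{ass:balance}, for every $n\ge1$,
\begin{equation}\label{eq:main}
 \sup_{0\le\alpha\le1}
 \bigl|n\,\E\Rex(\widehat P_\alpha)-\mathcal K(\alpha)\bigr|
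 \le\frac{C_0}{\sqrt n},
 \qquad C_0=\frac{48\norm\Sigma\kappa^3}{\delta^3}.
\end{equation}
In addition, $\Cs>0$, $\Vs>0$, and
\begin{equation}\label{eq:quadratic}
 \mathcal K(\alpha)-\mathcal K(0)=-2\alpha\Cs+\alpha^2\Vs,
 \qquad 0\le\alpha\le1 .
\end{equation}
\end{theorem}

This is the theorem of \citet[Section~3.1]{sun2026}, where $C_0$ is
unspecified and $n$ must exceed an unspecified threshold. As noted there,
$\mathcal K$ is minimized on $[0,1]$ at $\min\{\Cs/\Vs,1\}$. Any
$\alpha\in(0,1]$ with $\alpha<2\Cs/\Vs$ has lower expected risk than PCA once
$\sqrt n>2C_0/(2\alpha\Cs-\alpha^2\Vs)$.

\begin{remark}[Non-Gaussian data]
The proofs of \eqref{eq:main} and \eqref{eq:quadratic} use
Assumption~\ref{ass:gauss} only through $\kappa<\infty$. They therefore also
prove the eighth-moment extension in Sun's supplement.
\end{remark}

\subsection{General covariance: preserved and moving targets}
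\label{sec:general}

Without balance, the estimator fluctuates around the leading projector
$P=P_\alpha$ of $T_\alpha$, which may differ from $P_*$. Suppose that
$T_\alpha$ has cutoff gap at least $\gamma>0$. On matrices with
$X=P^\perp XP$, define
\[
 \mathcal L(X)=XT_\alpha-T_\alpha X,
 \qquad
 \mathcal H(X)=XP\Sigma P-P^\perp\Sigma P^\perp X .
\]
In an eigenbasis of $T_\alpha$, the map $\mathcal L$ multiplies each entry of
$X$ by an eigenvalue difference of at least $\gamma$. Hence it is invertible
and $\norm{\mathcal L^{-1}X}\le\norm X/\gamma$. For symmetric $F$, put
\begin{equation}\label{eq:Y}
 Y_1=\mathcal L^{-1}(P^\perp FP),
 \qquad
 Y_2=\mathcal L^{-1}(P^\perp FY_1-Y_1FP).
\end{equation}
Sun's sampling coefficient is
\[
 \mathcal K_{\rm move}(\alpha)
 =\E\bigl\{\langle Y_1,\mathcal H(Y_1)\rangle
 -2\langle P^\perp\Sigma P,Y_2\rangle\bigr\},
 \qquad\text{with }F=\Xi_\alpha(\bx).
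\]

\begin{theorem}[Sun's general risk theorems, with an explicit constant]
\label{thm:general}
Suppose that $\kappa<\infty$ and that $T_\alpha$ has cutoff gap at least
$\gamma>0$ for all $\alpha$ in a set $\mathcal I\subset[0,1]$. Then, for every
$n\ge1$,
\begin{equation}\label{eq:general}
 \sup_{\alpha\in\mathcal I}
 \Bigl|\E\Rex(\widehat P_\alpha)-\Rex(P_\alpha)
 -\frac{\mathcal K_{\rm move}(\alpha)}n\Bigr|
 \le\frac{120\norm\Sigma\kappa^3}{\gamma^3n^{3/2}} .
\end{equation}
The left side is also at most
$\norm\Sigma\{12(\kappa/\gamma)^3+672(\kappa/\gamma)^4\}\,n^{-2}$.
\end{theorem}

Inequality \eqref{eq:general} contains Sun's moving-target theorem. Under
Sun's target-preservation assumption, $T_\alpha$ is block diagonal with
respect to $P_*$, and the spectrum of the retained block lies uniformly above
that of the omitted block. Then $P_\alpha=P_*$, so $\Rex(P_\alpha)$ and the
$Y_2$ term vanish, and \eqref{eq:general} becomes the target-preserving theorem
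of \citet[Section~3.2]{sun2026}. Under balance we also have
$\mathcal L=\mathcal H$ and $\mathcal K_{\rm move}=\mathcal K$. The last
assertion thus shows that the error in \eqref{eq:main} is $O(1/n)$.

\section{Discussion}

The proof uses three facts about the fitted projector. It is idempotent, which
gives the cubic identity. It commutes with the matrix being diagonalized, which
expresses its entries across the cutoff through the sampling error. It
maximizes a trace, which bounds its distance from the target. All three hold
on every sample, even when sample eigenvalues tie at the cutoff, and this is
why a single moment bound suffices. Uniformity in $\alpha$ comes from the fact
that attenuation cannot increase a Frobenius norm. The constants are not
optimized, and $\kappa$ grows with the dimension. Like the original theorems,
these results are intended for fixed $p$.

\section*{AI use statement}
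This note, including its proofs, was written by an AI system. No step relies on
numerical computation.

\appendix
\section*{Supplement}

\paragraph{Guide to the proofs.}
Section~\ref{app:bounds} proves two standard inequalities, and
Section~\ref{app:main} proves Lemma~\ref{lem:exact} and
Theorem~\ref{thm:main}. Together they contain the whole proof of the main
theorem. Section~\ref{app:general} proves Theorem~\ref{thm:general}.

\section{Two elementary bounds}\label{app:bounds}

\begin{lemma}[Distance between leading projectors]\label{lem:distance}
Let $A$ and $F$ be symmetric, and let $P$ and $Q$ be leading projectors of $A$
and $A+F$. If $A$ has cutoff gap at least $\gamma>0$, then
$\norm{P-Q}\le2\norm F/\gamma$.
\end{lemma}

\begin{proof}
Take entries in an ordered eigenbasis of $A$ whose first $d$ vectors span the
range of $P$. Since $\tr Q=d$, we have
$\sum_{j\le d}(1-Q_{jj})=\sum_{k>d}Q_{kk}=\frac12\norm{P-Q}^2$, and all the
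summands are nonnegative. Therefore
\[
 \tr\{A(P-Q)\}
 =\sum_{j\le d}\lambda_j(A)(1-Q_{jj})-\sum_{k>d}\lambda_k(A)Q_{kk}
 \ge\frac\gamma2\norm{P-Q}^2 .
\]
The same computation for $A+F$, whose cutoff gap is nonnegative, gives
$\tr\{(A+F)(Q-P)\}\ge0$. Adding the two inequalities yields
$\frac\gamma2\norm{P-Q}^2\le\tr\{F(Q-P)\}\le\norm F\norm{P-Q}$.
\end{proof}

\begin{lemma}[Moments of the fluctuation]\label{lem:moment}
If $\kappa<\infty$, then for all $n\ge1$ and $0\le\alpha\le1$,
\[
 \E\norm{F_{n,\alpha}}^4\le3\kappa^4n^{-2},
 \qquad
 \E\norm{F_{n,\alpha}}^3\le3\kappa^3n^{-3/2}.
\]
\end{lemma}

\begin{proof}
Put $\xi_i=\Xi_\alpha(\bx_i)$. Attenuation only shrinks entries, so
$\E\norm{\xi_i}^4\le\kappa^4$. In
\[
 n^4\,\E\norm{F_{n,\alpha}}^4
 =\sum_{i_1,i_2,i_3,i_4}
 \E\bigl\{\langle\xi_{i_1},\xi_{i_2}\rangle
          \langle\xi_{i_3},\xi_{i_4}\rangle\bigr\},
\]
a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain,
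and each is at most $\kappa^4$ by H\"older's inequality. The second bound
follows from $\E\norm{F_{n,\alpha}}^3\le(\E\norm{F_{n,\alpha}}^4)^{3/4}$.
\end{proof}

\section{Proof of the balanced risk theorem}\label{app:main}

\subsection{From the cubic identity to the exact formula}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Write $P=P_*$. Since $Q_{jj}=\sum_rQ_{jr}^2$,
\[
 \tr\{\Sigma(PQP-QPQ)\}
 =\sum_{j\le d}\sum_{r=1}^p(\lambda_j-\lambda_r)Q_{jr}^2
 =\sum_{j\le d<k}(\lambda_j-\lambda_k)Q_{jk}^2 ,
\]
where the terms with $r\le d$ cancel on exchanging $j$ and $r$. The $(j,k)$
entry of $[\Sigma+F,Q]=0$ reads
\[
 (\lambda_j-\lambda_k)Q_{jk}=[Q,F]_{jk}.
\]
Taking the trace of \eqref{eq:cube} against $\Sigma$ now gives
\eqref{eq:exact}.

For $j\le d<k$ we have $F_{jk}=[P,F]_{jk}$. Factor each difference of squares
$([Q,F]_{jk})^2-([P,F]_{jk})^2$ and apply Cauchy--Schwarz and \eqref{eq:comm}.
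The left side of \eqref{eq:global} is then at most
\[
 \frac{\norm{[Q-P,F]}\,\norm{[Q,F]+[P,F]}}{\delta}+\norm\Sigma\norm{P-Q}^3
 \le\frac{4\norm F^2\norm{P-Q}}\delta+\norm\Sigma\norm{P-Q}^3 .
\]
By Lemma~\ref{lem:distance} this is at most
$8(\delta+\norm\Sigma)\norm F^3/\delta^3$. Finally,
$\delta\le\lambda_1\le\norm\Sigma$.
\end{proof}

\subsection{From the exact formula to the risk curve}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By balance, Lemma~\ref{lem:exact} applies with $F=F_{n,\alpha}$ and
$Q=\widehat P_\alpha$. The entry $F_{jk}$ averages $n$ independent copies of
the centered variable $a_{jk}-\alpha b_{jk}$, so the sum in \eqref{eq:global}
has expectation $\mathcal K(\alpha)/n$. Taking expectations and using
Lemma~\ref{lem:moment} proves \eqref{eq:main}. Expanding the variance proves
\eqref{eq:quadratic}.

For the signs, let $u_{r\ell}$ and $x_\ell$ be the observed coordinates of
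$u_r$ and $\bx$. The variables $z_r=u_r^\top\bx$ are independent and centered,
with variances $\lambda_r>0$, and
\[
 a_{jk}=z_jz_k,
 \qquad
 b_{jk}=\sum_\ell u_{j\ell}u_{k\ell}(x_\ell^2-\tau),
 \qquad
 x_\ell=\sum_ru_{r\ell}z_r .
\]
Only the term $2u_{j\ell}u_{k\ell}z_jz_k$ of $x_\ell^2$ is correlated with
$z_jz_k$. Hence
\[
 \Cov(a_{jk},b_{jk})
 =2\lambda_j\lambda_k\sum_\ell u_{j\ell}^2u_{k\ell}^2\ge0 .
\]
Following Sun, suppose that $\Cs=0$. Then $u_{j\ell}u_{k\ell}=0$ for every
$\ell$ and all $j\le d<k$, so each standard basis vector belongs to the range
or to the kernel of $P_*$. As $0<d<p$, each of these spaces contains one.
Evaluating the quadratic form of $\Sigma$ at those two vectors gives
$\lambda_d\le\tau\le\lambda_{d+1}$, contrary to Assumption~\ref{ass:gap}. Thus
$\Cs>0$. Some $b_{jk}$ therefore has nonzero covariance with $a_{jk}$ and is
not constant, so $\Vs>0$.
\end{proof}

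\section{Proof of the general risk theorem}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\alpha\in\mathcal I$ and keep the notation of Section~\ref{sec:general}.
Let $F$ be symmetric and let $Q$ be a leading projector of $T_\alpha+F$. Put
\[
 \Delta=Q-P,\qquad J=P^\perp-P,\qquad \varepsilon=2\norm F/\gamma .
\]
The matrix $J$ is orthogonal, and $\norm\Delta\le\varepsilon$ by
Lemma~\ref{lem:distance}. We never assume that $\varepsilon$ is small.

\emph{An exact equation.} For symmetric $Z$, define the linear map
\[
 \Psi(Z)=W+W^\top,\qquad W=\mathcal L^{-1}(P^\perp[F,Z]P).
\]
The two off-diagonal blocks of the antisymmetric matrix $[F,Z]$ have equal
norms, so $\norm{\Psi(Z)}\le\norm{[F,Z]}/\gamma$. By \eqref{eq:comm},
$\norm{\Psi(Z)}\le\varepsilon\norm Z$ and $\norm{\Psi(P)}\le\varepsilon/2$.

From $[T_\alpha+F,Q]=0$ we get $\mathcal L(P^\perp QP)=P^\perp[F,Q]P$. The
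off-diagonal blocks of $\Delta$ therefore sum to $\Psi(Q)$. From
$\Delta^2=P+Q-PQ-QP$ we get $P\Delta P=-P\Delta^2$ and
$P^\perp\Delta P^\perp=P^\perp\Delta^2$. Adding the four blocks gives
\begin{equation}\label{eq:fixed}
 \Delta=\Psi(P)+\Psi(\Delta)+J\Delta^2 .
\end{equation}

\emph{The expansion.} Set $\Delta_1=\Psi(P)$ and
$\Delta_2=\Psi(\Delta_1)+J\Delta_1^2$. In terms of \eqref{eq:Y},
\[
 \Delta_1=Y_1+Y_1^\top,
 \qquad
 \Delta_2=Y_2+Y_2^\top+Y_1Y_1^\top-Y_1^\top Y_1 ,
\]
and so
\begin{equation}\label{eq:coefficient}
 -\tr(\Sigma\Delta_2)
 =\langle Y_1,\mathcal H(Y_1)\rangle-2\langle P^\perp\Sigma P,Y_2\rangle .
\end{equation}
By \eqref{eq:fixed}, the symmetric remainders $R_1=\Delta-\Delta_1$ and
$R_2=R_1-\Delta_2$ satisfy
\begin{align*}
 R_1&=\Psi(\Delta)+J\Delta^2,
 &\norm{R_1}&\le2\varepsilon^2,\\
 R_2&=\Psi(R_1)+J(\Delta R_1+R_1\Delta_1),
 &\norm{R_2}&\le5\varepsilon^3 .
\end{align*}
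Now take $F=F_{n,\alpha}$ and $Q=\widehat P_\alpha$, so that
\[
 \Rex(\widehat P_\alpha)=\Rex(P_\alpha)-\tr\{\Sigma(\Delta_1+\Delta_2+R_2)\}.
\]
As functions of $F$, the terms $\Delta_1$ and $\Delta_2$ are homogeneous
polynomials of degrees one and two. Independence and centering give
$\E\Delta_1=0$ and $\E\Delta_2=n^{-1}\E\Delta_2(\Xi_\alpha(\bx))$. By
\eqref{eq:coefficient}, the error in \eqref{eq:general} is therefore
$|\E\tr(\Sigma R_2)|\le5\norm\Sigma\,\E\varepsilon^3$.
Lemma~\ref{lem:moment} gives
$\E\varepsilon^3\le24(\kappa/\gamma)^3n^{-3/2}$, which proves
\eqref{eq:general}.

\emph{The sharper remainder.} Put
$\Delta_3=\Psi(\Delta_2)+J(\Delta_1\Delta_2+\Delta_2\Delta_1)$. Then
$\norm{\Delta_2}\le\frac34\varepsilon^2$,
$\norm{\Delta_3}\le\frac32\varepsilon^3$, and
\[
 \norm{R_2-\Delta_3}
 =\norm{\Psi(R_2)+J(\Delta_1R_2+R_2\Delta_1+R_1^2)}\le14\varepsilon^4 .
\]
Since $\Delta_3$ is a homogeneous cubic in $F$, only triples of equal
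observation indices contribute to its mean. Thus
$\E\Delta_3=n^{-2}\E\Delta_3(\Xi_\alpha(\bx))$, which has norm at most
$12(\kappa/\gamma)^3n^{-2}$. Lemma~\ref{lem:moment} gives
$14\,\E\varepsilon^4\le672(\kappa/\gamma)^4n^{-2}$. The sum of these two bounds
controls $\norm{\E R_2}$, and the last assertion follows from
$|\E\tr(\Sigma R_2)|\le\norm\Sigma\norm{\E R_2}$.
\end{proof}

\end{document}
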